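# A Sign Criterion for the Loss and Maintenance of Balance in Plastic Networks of Poisson Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory predicts that excitatory–inhibitory balance generally survives spike-timing dependent plasticity (STDP). We examine this prediction for $N$ Poisson neurons with bounded rates and synapses of order $1/\sqrt N$. Our results depend on the sign of a coefficient $\Lambda$, which measures whether a faster cell gains or loses input through learning.

We first consider random networks with learning rate $\varepsilon/\sqrt N$, small $\varepsilon$, and sufficiently slow inhibitory plasticity. We prove that Kohonen's rule with $\Lambda>0$ breaks the predicted balanced state after weight changes of order $1/\sqrt N$, even arbitrarily close to a stable mean-field fixed point. Classical Hebbian potentiation destroys either this state or asynchrony.

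We then consider the averaged dynamics of all-to-all networks with constant drive, finitely many cell types, low excitatory gain, and weak heterogeneity in populations whose own activity affects their input weights. For every pairwise rule with $\Lambda<0$, the network follows the regular solutions of a closed system over finite learning times and remains balanced. When a single heterogeneous population learns with $\Lambda>0$, arbitrarily small heterogeneity is amplified. The closed system determines the covariance between weights and rates under inhibitory STDP, which was previously obtained from simulations.

## 1. Introduction

Cortical neurons receive large excitatory and inhibitory currents that nearly cancel. Networks with synapses of order $1/\sqrt N$ reproduce this cancellation without fine tuning [2–4], but the classical theory keeps the synapses fixed. Which forms of plasticity can change the weights without destroying balance?

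Akil, Rosenbaum and Josić [1] addressed this question with a mean-field theory for a general family of pairwise STDP rules. Their theory predicts that balance is generally maintained, in particular under Kohonen's rule and classical Hebbian STDP. They also found that it fails under inhibitory STDP [5], where weights become correlated with presynaptic rates. They left the calculation of these correlations open.

The mean-field equations are obtained by averaging over neurons, and this step hides a feedback loop. The input to a cell is $\sqrt N$ times an average of its weights, and unstructured inhibition cancels only the part of a change that is common to the population. If faster cells gain more input, differences between cells grow $\sqrt N$ times faster than the mean weight moves.

We measure this feedback by a coefficient $\Lambda$ and prove three results for Poisson neurons.

- **Positive feedback** (Theorem 1). In random networks with slow spike-by-spike learning and still slower inhibitory plasticity, a class of Hebbian rules with $\Lambda>0$ cannot maintain the asynchronous balanced state. For Kohonen's rule no assumption of asynchrony is needed, and the drive may fluctuate.
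- **Negative feedback** (Theorems 2 and 3). In averaged all-to-all networks, under the restrictions listed in the abstract, $\Lambda<0$ yields a balanced large-$N$ limit for every pairwise rule. The sign cannot be reversed.
- **Weight–rate correlations** (Corollary 4). In the same averaged networks, the limit determines the covariance left open in [1]. For exponential inhibitory transfer functions it gives the manifold of final weights explicitly.

## 2. Materials and Methods

### 2.1 Network model

Population $a\in\{e,i\}$ has $N_a=q_aN$ cells. The spike train $S_k$ of cell $k$ is a sum of delta functions. It drives a synaptic variable and an eligibility trace,

$$\dot y_k=-y_k+S_k,\qquad \tau\dot x_k=-x_k+S_k .$$

These start from nonnegative values common to each population. All variables are taken left-continuous. Cell $j$ in population $a$ fires with conditional intensity $\lambda_j=f_a(u_j)$, where

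$$u_j=\theta_j+g_a\Big(\frac1{p\sqrt N}\sum_k\sigma_{jk}w_{jk}y_k+\sqrt N X_a\Big).\tag{1}$$

The connections $\sigma_{jk}$, including $\sigma_{jj}$, are independent Bernoulli variables with mean $p\in(0,1]$. The excitabilities $\theta_j$ are independent of them. The drive $X_a$ is a continuous function of time, and the gains are $g_i=1$ and $g_e=g>0$.

A weight from population $b$ to population $a$ starts at $w^0_{ab}$, which is positive for $b=e$ and negative for $b=i$. We call synapses from $i$ to $e$ *EI* synapses, and similarly for the other classes.

Each $f_a$ is $C^2$, has $f_a'>0$, and increases from $0$ to $R_a<\infty$. We assume that $f_a'$, $f_a''$ and $uf_a'(u)$ are bounded, as for a logistic function. Balance means that $u_j$ stays of order one, although its excitatory and inhibitory parts are of order $\sqrt N$.

### 2.2 Synaptic plasticity rules

We use the family of rules introduced in [1]:

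$$\dot w_{jk}=\eta\big(A_0+A_1S_j+A_2S_k+B_{12}x_jS_k+B_{21}x_kS_j+B_{11}x_jS_j+B_{22}x_kS_k\big).\tag{2}$$

The coefficients are bounded Lipschitz functions of $w_{jk}$ and may depend on the synapse class. Unbounded coefficients are truncated outside the range of interest. Put $B=B_{12}+B_{21}$. For independent Poisson trains with postsynaptic rate $r$ and presynaptic rate $r'$, the mean drift is $\eta F_{ab}$, where

$$F_{ab}(r,r',w)=A_0+A_1r+A_2r'+Brr'+B_{11}r^2+B_{22}r'^2 .$$

### 2.3 Mean-field theory and the feedback coefficient

In the asynchronous state, the theory of [1] reduces to

$$\sum_bq_bw_{ab}r_b+X_a=0,\qquad \dot w_{ab}=\eta F_{ab}(r_a,r_b,w_{ab}).\tag{3}$$

Suppose one cell of population $a$ fires faster than the others by a small amount $\delta r$. Its input then drifts away from theirs at speed $g_a\eta\sqrt N\Lambda_a\,\delta r$, where

$$\Lambda_a=\sum_bq_b\,r_b\,\partial_1F_{ab}(r_a,r_b,w_{ab}).\tag{4}$$

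The stability of (3) depends on derivatives with respect to the weights, and does not determine the sign of $\Lambda_a$.

| Rule | Nonzero coefficients | $\Lambda$ |
|---|---|---|
| Hebbian, EE | $B_{21}=w_{\max}$, $B_{12}=-w$ | $q_er_e^2(w_{\max}-w)$ |
| Anti-Hebbian, EE | $B_{21}=-w_{\max}$, $B_{12}=w$ | $q_er_e^2(w-w_{\max})$ |
| Kohonen, EE | $B_{12}=\beta_0$, $A_1=-w$ | $q_er_e(\beta_0r_e-w)$ |
| Oja, EE | $B_{12}=\beta_0$, $B_{11}=-w$ | $q_er_e^2(\beta_0-2w)$ |
| Homeostatic inhibitory ($w<0$) | $B_{12}=B_{21}=w/2$, $A_2=-\rho_0w$ | $q_ir_i^2w$ |

**Table 1.** The rules listed in [1], up to rescaling of positive constants. Here $\beta_0>0$, and $\rho_0$ is the target rate.

### 2.4 Averaged dynamics

Theorem 1 concerns the stochastic system (1)–(2). The remaining results concern the following averaged model.

Let $p=1$ and let $X_a$ be constant. Divide each population into finitely many groups $\alpha$, of size $q_\alpha N$ and excitability $\theta_\alpha$. In each population $a$, fix a reference group, also labelled $a$, and measure excitability relative to it, so that $\theta_a=0$.

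Let $y_\alpha$ and $x_\alpha$ be group averages, and write $v\cdot y=\sum_\beta q_\beta v_\beta y_\beta$. With time measured in units of $1/\eta$, the weights obey

$$\dot w_{\alpha\beta}=\mathbb E\big[A_0+A_1\lambda_\alpha+A_2\lambda_\beta+B_{12}x_\alpha\lambda_\beta+B_{21}x_\beta\lambda_\alpha+B_{11}x_\alpha\lambda_\alpha+B_{22}x_\beta\lambda_\beta\big].\tag{5}$$

The expectation is taken in a stationary state of the spiking network with frozen weights, and we put $r_\alpha=\mathbb E\lambda_\alpha$. By symmetry, every synapse from $\beta$ to $\alpha$ has the drift (5). No spike covariance is discarded.

As in [1, 6], we take (5) as the definition of slow learning. Our results hold for every absolutely continuous solution and every choice of stationary states.

### 2.5 Closed equations for weights and rates

Call a population *passive* if the rules on its input synapses do not involve the postsynaptic cell, that is, $A_1=B_{12}=B_{21}=B_{11}=0$. This includes static synapses. Otherwise call it *active*. Set $\theta^\circ_\alpha=\theta_\alpha$ in passive populations and $\theta^\circ_\alpha=0$ in active ones.

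The closed system has one weight for each postsynaptic population and each presynaptic group. For $\alpha$ in population $a$ and $\beta$ in population $b$, it reads

$$\rho_\alpha=f_a(h_a+\theta_\alpha^\circ),\qquad v_a\cdot\rho+X_a=0,\qquad \dot v_{a\beta}=F_{ab}(\rho_a,\rho_\beta,v_{a\beta}),\tag{6}$$

with $v_{a\beta}(0)=w^0_{ab}$. The two balance equations determine $h_e$ and $h_i$. The coefficient (4) becomes

$$\Lambda_a(t)=\sum_\beta q_\beta\,\rho_\beta\,\partial_1F_{ab}(\rho_a,\rho_\beta,v_{a\beta}).$$

We need the balanced solution to be unique and nondegenerate. For weights $v$ and offsets $D$, put

$$G_a(h_e,h_i)=X_a+\sum_\beta q_\beta v_{a\beta}f_b(h_b+D_\beta).$$

Call $(v,D)$ *regular* if the following conditions hold.

1. Excitatory weights are positive, inhibitory weights are negative, and $X_i>0>G_i(\infty,\infty)$. Then $G_i(h,\cdot)$ has a unique zero $\varphi(h)$.
2. The function $\bar G(h)=G_e(h,\varphi(h))$ satisfies $\bar G(-\infty)>0>\bar G(\infty)$ and has exactly one zero, at which $\bar G'<0$.

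These conditions are open. For uniform weights they are the classical inequalities $X_e/X_i>w_{ei}/w_{ii}>w_{ee}/w_{ie}$, together with lower bounds on the maximal rates. A solution of (6) is regular if $(v(t),\theta^\circ)$ is regular at every time.

## 3. Results

We first show that positive feedback breaks balance in the random network. We then show that negative feedback justifies the closed equations, and solve them for inhibitory STDP. The theorems are proved in the appendices.

### 3.1 Random networks with excitatory potentiation

Let $\langle\cdot\rangle$ denote the average over excitatory cells, and let $m$ be their predicted rate. Consider three properties of the activity on $[0,T]$:

$$
\begin{aligned}
&\text{(a)}\quad \sup_{t\le T}|\langle y(t)\rangle-m|\le c_0,\\
&\text{(b)}\quad \frac1T\int_0^T\big\langle \mathbf 1\{|u(t)|\le M\}\big\rangle\,dt\ge\kappa,\\
&\text{(c)}\quad \frac1{N_e^2}\sum_{k,l\in e}\Big(\frac1T\int_0^T\xi_k\xi_l\,dt\Big)^2\le\delta .
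\end{aligned}
$$

Here $\xi_k(s)=x_k(s)-x_k^+(s,T)$ is the difference between the past and future traces of cell $k$, with

$$x_k^+(s,t)=\int_{(s,t)}\tau^{-1}e^{-(s'-s)/\tau}S_k(s')\,ds' .$$

Property (a) says that the population rate stays near its prediction. Property (b) says that a fraction $\kappa$ of the cells is balanced on average. Property (c) expresses asynchrony while ignoring slow drifts in rate. Its left side is $O(1/T+1/N)$ for independent Poisson cells. As long as the weights have barely changed, the asynchronous balanced state has all three properties.

**Theorem 1.** *Assume the following.*

- *The excitabilities of excitatory cells are i.i.d., and either $p<1$ or their law has no atoms.*
- *Excitatory cells start with $x_k(0)=y_k(0)=m>0$.*
- *The EE and EI rules have $B_{11}\equiv0$. At the initial weight, the EE rule satisfies*
$$B\ge0,\qquad \Lambda:=q_em(A_1+Bm)>0 .$$

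*Then there is $c_0>0$ such that the following holds whenever the coefficients of the EI rule are bounded by $c_0$. For all $M,\kappa>0$ and every sufficiently large $L$, there is $\delta>0$ such that, for each fixed $\varepsilon\in(0,\delta]$ and with*

$$\eta=\varepsilon/\sqrt N,\qquad T=L/\varepsilon,$$

*the probability that* (a), (b) *and* (c) *all hold tends to zero as $N\to\infty$.*

*If the EE rule has $B_{12},B_{21}\ge0$ at the initial weight, then the probability that* (a) *and* (b) *both hold tends to zero.*

By time $T$, a typical weight has changed by only $O(\eta T)=O(L/\sqrt N)$. The balanced state is therefore lost before the solution of (3) has moved appreciably.

The theorem allows identical neurons when $p<1$. It allows any gain and any rules of the form (2) at IE and II synapses, and it does not assume that the neuronal dynamics are stable. No estimate depends on $X_a$, so the drive may also be random, independently of the wiring, excitabilities and spiking noise. Since $c_0$ does not depend on $N$, property (a) admits shared rate fluctuations of small but nonvanishing size, as in a correlated state [4].

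For **Kohonen's rule**, $\Lambda=q_eF_{ee}$ and $B_{12},B_{21}\ge0$. Take $m$ to be the balanced rate given by (3). Then (a) or (b) fails from every initial weight at which (3) predicts potentiation. This includes weights arbitrarily close to a stable fixed point.

For **classical Hebbian STDP**, the first conclusion applies to every initial weight below $w_{\max}$. The network loses the predicted balanced state or loses asynchrony.

### 3.2 Averaged networks with negative feedback

**Theorem 2.** *Consider the averaged model of Section 2.4 with any rules of the form (2). Let $(v,\rho)$ be a regular solution of (6) on $[0,T]$, with $\Lambda_a(t)<0$ on $[0,T]$ for every active population.*

*There is $g_0>0$ such that, for each $g\le g_0$, there are $\delta_0,c,C>0$ with the following property. If $|\theta_\alpha|\le\delta_0$ in the active populations and $N$ is large, then for all $t\le T$, all groups $\alpha$ in population $a$, and all $\beta$,*

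$$|w_{\alpha\beta}-v_{a\beta}|\le\frac C{\sqrt N},\qquad |r_\alpha-\rho_\alpha|\le Ce^{-c\sqrt N\,t}+\frac C{\sqrt N},$$

$$\mathbb E u_\alpha^2\le C,\qquad \operatorname{Var}y_\alpha\le\frac CN .$$

Thus every cell remains balanced, and the network remains asynchronous, while the weights change by amounts of order one. Rates equalize within each active population. Passive populations may be strongly heterogeneous.

**Theorem 3.** *In the same model, let the initial data of (6) be regular and let $\Lambda_a(0)>0$. Suppose the other population is passive or consists of one group.*

*For each sufficiently small $g$ there are $\delta_0,c,C>0$ with the following property. If $\delta=\max_{\alpha\in a}|\theta_\alpha|$ lies in $(0,\delta_0]$ and $N\ge N_0(\delta)$, then at some time $t\le C\log(1/\delta)/\sqrt N$ two groups of population $a$ have rates that differ by at least $c$.*

The constant $c$ does not depend on $\delta$, so the sign condition in Theorem 2 cannot be reversed.

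For example, Oja's rule has $\Lambda<0$ near its fixed point $w=\beta_0$, but $\Lambda>0$ for $w<\beta_0/2$. As a second example, combine Hebbian EE plasticity with homeostatic EI plasticity at relative learning rate $\nu$, and take identical interneurons. Then $\Lambda_e<0$ exactly when

$$\nu>\frac{q_er_e^2(w_{\max}-w_{ee})}{q_ir_i^2|w_{ei}|}.$$

Inhibitory learning must keep pace with excitatory learning, even though the excitatory rule has a stable mean-field fixed point of its own.

### 3.3 Averaged networks with inhibitory plasticity

The homeostatic inhibitory rule always has $\Lambda<0$. Theorem 2 therefore applies, under its other hypotheses, to the regular solutions described next.

**Corollary 4.**

*(i) If only EI synapses are plastic, and they follow the homeostatic rule, their strengths $J_\beta=-v_{e\beta}$ satisfy*

$$J_\beta(t)=J_0\exp\int_0^t(\rho_e-\rho_0)\rho_\beta\,dt' .\tag{7}$$

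*(ii) Suppose also that $f_i(u)=e^u$ on a half-line containing all values $\varphi(h)+\theta_\beta$ for inhibitory $\beta$. With bars denoting averages over interneurons, put*

$$\ell_\beta=e^{\theta_\beta}\big/\,\overline{e^\theta},\qquad \mathcal M(s)=\overline{e^{s\ell}}.$$

*Let $J_*$ be the uniform strength for which (3) gives $r_e=\rho_0$, and assume that the uniform strengths $J_0$ and $J_*$ are regular. Then the solution of (6) stays regular and converges, with*

$$\bar J_\infty=J_*\frac{\mathcal M(s_*)}{\mathcal M'(s_*)},\qquad \operatorname{cov}(J,\rho)_\infty=\bar\rho_\infty\,(J_*-\bar J_\infty),\qquad\text{where } \mathcal M'(s_*)=\frac{J_*}{J_0}.\tag{8}$$

*If the interneurons are not identical, $\bar J_\infty$ increases strictly with $J_0$. Its slope at $J_0=J_*$ is $\mathrm{CV}^2/(1+\mathrm{CV}^2)$, where $\mathrm{CV}$ is the coefficient of variation of the inhibitory rates.*

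*(iii) If both EI and II synapses follow the homeostatic rule, then (6) reduces to (3) and the weight–rate covariance vanishes.*

*Proof.* Integrating $\dot J_\beta=J_\beta(\rho_e-\rho_0)\rho_\beta$ gives (7).

In case (ii) we have $\rho_\beta=\bar\rho\,\ell_\beta$. Hence $J_\beta=J_0e^{s\ell_\beta}$, with $\dot s=(\rho_e-\rho_0)\bar\rho$ and $s(0)=0$. The function $\bar G$ is that of a uniform network with strength $J_0\mathcal M'(s)$.

The regular uniform strengths form an interval, on which the balanced excitatory rate decreases strictly. Also, $\mathcal M'$ increases from $0$ to $\infty$, with $\mathcal M'(0)=1$. Thus $s$ moves monotonically to $s_*$, which gives (8).

Now $s_*$ decreases with $J_0$, and $\log\mathcal M$ is strictly convex unless $\ell$ is constant. This proves monotonicity. Differentiating at $s_*=0$ gives the slope $1-1/\mathcal M''(0)$, and $\mathcal M''(0)=1+\mathrm{CV}^2$.

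In case (iii) both populations are active, so $\theta^\circ=0$. ∎

Equation (8) is an explicit version of the manifold of final weights observed in [1]. Together with Theorem 2, part (iii) proves for this model the conjecture of [1] that II plasticity restores the mean-field description.

## 4. Discussion

A stable mean weight does not guarantee that individual cells stay balanced. In the networks studied here, the sign of $\Lambda$ determines whether learning removes differences between cells or amplifies them.

Several parts of this mechanism are known. Kempter, Gerstner and van Hemmen found sign conditions under which STDP stabilizes the rate of a single neuron [7]. Landau et al. showed that heterogeneous input strengths break balance and that homeostatic plasticity can restore it [8]. Hebbian instability and growing heterogeneity have been studied through simulations and population models [9, 10].

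Clark and Abbott used dynamical mean-field theory to show that Hebbian plasticity acts as a self-coupling in rate networks with zero-mean random weights [11]. The kernel $K$ in Appendix A is a spiking analogue of theirs. Averaging the likelihood over the random connections, as we do in Lemma A, is an idea from spin glass dynamics [12].

Among related limit theories, MacLaurin and Vilanova proved limits for all-to-all balanced networks with static weights [13]. Helson, Tanré and Veltz derived a McKean–Vlasov equation for a network with stochastic STDP [14]. Vegué, Allard and Desrosiers developed a stationary mean-field description of heterogeneous rates with plastic weights [15]. We know of no earlier proof that STDP breaks balance in a random spiking network at the $1/\sqrt N$ scaling, or of a balanced limit for the whole family (2).

Our results fall short of a single equivalence in one model. Theorem 1 treats random connectivity and takes $N\to\infty$ at fixed $\eta\sqrt N$. Theorems 2 and 3 treat all-to-all connectivity and assume averaged learning. Theorem 1 does not exclude a recovery of balance much later, and we do not treat active populations with $\Lambda=0$.

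The theorems are asymptotic and concern Poisson neurons. They do not conflict with the finite integrate-and-fire simulations in [1]. They suggest that such simulations should track the spread of inputs across cells as $N$ grows, since population averages need not reveal the loss of balance.

## 5. Conclusion

In large random Poisson networks with sufficiently slow inhibitory plasticity, slow potentiation under Kohonen's rule or classical Hebbian STDP cannot maintain the asynchronous balanced state. In averaged all-to-all networks satisfying the hypotheses of Theorem 2, negative postsynaptic feedback maintains balance and gives closed equations that include the correlations between weights and rates. The coefficient $\Lambda$ distinguishes the two cases and can be read directly from the rule.

## Appendix A. Proof of Theorem 1

We compare the excitatory population with a test cell driven by the recorded activity of the network. We then show that this cell is close to a self-exciting one, and that a self-exciting cell is rarely balanced.

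Write $f=f_e$ and $R=\max(R_e,R_i)$, and assume $\varepsilon\le1$. Constants $C$ do not depend on $N,\varepsilon,L,M$ or $\kappa$. Constants $C_T$ may depend on $T$.

### A.1 Typical spike records

Generate each cell from an independent unit Poisson process $\Pi$ on $[0,T]\times[0,R]$. The cell fires at those points $(t,h)$ for which $h$ is at most its intensity. The spike trains are thus contained in independent Poisson trains of rate $R$.

Let $\omega=(\omega_k)$ be the record of all spike trains, and let $n_k=|\omega_k|$. Let $\Omega_N$ be the set of records such that

1. $N^{-1}\sum_k(1+n_k)^6\le C_T$;
2. every interval of length $\ell\ge N^{-3/4}$ contains at most $CN\ell$ spikes in total;
3. $\sup_{t\le T}N^{-1}\sum_k\big[y_k(t)^2+x_k(t)^2+x_k^+(t,T)^2\big]\le C$.

The first two conditions hold with probability tending to one, by the law of large numbers and by Poisson tail bounds on a grid.

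They imply a continuity estimate. Suppose $\psi_k(t,s)$ is bounded by $C_T(1+n_k)^3$, and is Lipschitz with this constant as long as neither argument crosses a spike of cell $k$. If both arguments move by at most $\ell\in[N^{-3/4},1]$, the Cauchy–Schwarz inequality gives

$$N^{-1}\sum_k|\psi_k(t,s)-\psi_k(t',s')|\le C_T\sqrt\ell .\tag{A1}$$

Apply (A1) to the dominating Poisson trains and use the law of large numbers on a finite grid. This gives condition 3 with $C$ independent of $T$. Hence $\mathbb P(\Omega_N)\to1$.

### A.2 The test cell

Fix $\omega\in\Omega_N$. Take an excitability $\theta$ and a row of connections $(\sigma_k)$, distributed as for an excitatory cell. For any finite spike train $\gamma$, run (2) with postsynaptic train $\gamma$ and presynaptic trains $\omega_k$, and define $u(t)$ by (1). Substituting $(\theta_j,\sigma_{j\cdot},\omega_j)$ gives exactly $u_j$.

The coefficients are bounded and Lipschitz. Freezing them at the initial weights therefore gives

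$$w_k(t)=w_k^0+\eta\Psi_k(t)+O\big(C_T\eta^2(1+n_k+|\gamma|)^4\big),$$

$$\Psi_k(t)=b_k(t)+\sum_{s\in\gamma,\ s<t}\big[A_1+B_{21}x_k(s)+B_{12}x_k^+(s,t)\big].$$

Here $b_k$ collects the terms that do not involve $\gamma$, and $|b_k|\le C_T(1+n_k)^2$. The coefficients are those of the EE or EI rule, according to the type of $k$. Define

$$\hat u(t)=\theta+z(t)+\mu(t)+g\sqrt N X_e(t)+g\varepsilon\sum_{s\in\gamma,\ s<t}K(t,s),\tag{A2}$$

where

$$z(t)=\frac g{\sqrt N}\sum_k\Big(\frac{\sigma_k}p-1\Big)w_k^0y_k(t),\qquad \mu(t)=\frac g{\sqrt N}\sum_k\big(w_k^0+\eta b_k(t)\big)y_k(t),$$

$$K(t,s)=\frac1N\sum_ky_k(t)\big[A_1+B_{21}x_k(s)+B_{12}x_k^+(s,t)\big].$$

The difference $u-\hat u$ consists of the remainder above and the centered sum $g\varepsilon N^{-1}\sum_k(\sigma_k/p-1)\Psi_ky_k$. Condition 1 bounds the remainder and the variance of this sum, so that

$$\sup_t\mathbb E_\sigma|u(t)-\hat u(t)|\le C_T(1+|\gamma|)^5N^{-1/2}.\tag{A3}$$

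Condition 3 gives $|K|\le C$.

The *test cell* draws $\theta$ and $\sigma$ and then fires with intensity $f(\hat u)$, with $\omega$ held fixed. Write $\mathbb E^\omega$ for its expectation.

**Lemma A.** *Let $\phi(\gamma,u)\in[0,1]$ be measurable, and Lipschitz in $u\in L^1[0,T]$ uniformly in $\gamma$. Put $\Phi(\omega)=\mathbb E^\omega\phi(\gamma,\hat u)$. Then*

$$\frac1{N_e}\sum_{j\in e}\phi(\omega_j,u_j)-\Phi(\omega)\longrightarrow0\quad\text{in probability.}$$

*Proof.* Let $\mathbb P_0$ be the law under which the excitatory cells fire as independent Poisson trains of rate $R$, while the interneurons respond as before. The likelihood formula for point processes [16] gives

$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_{j\in e}W(\omega_j,u_j),\qquad W(\gamma,u)=e^{\int_0^T(R-f(u))\,dt}\prod_{t\in\gamma}\frac{f(u(t))}R\le e^{RT}.$$

Under $\mathbb P_0$, the pairs $(\theta_j,\sigma_{j\cdot})$, $j\in e$, are independent of each other and of $\omega$. Hence, for $0<|b|\le1$,

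$$\mathbb E\Big[\mathbf 1_{\Omega_N}e^{b\sum_j(\phi(\omega_j,u_j)-\Phi(\omega))}\Big]=\mathbb E_0\Big[\mathbf 1_{\Omega_N}\prod_{j\in e}Z_\omega(\omega_j)\Big],\tag{A4}$$

where

$$Z_\omega(\gamma)=\mathbb E_{\theta,\sigma}\big[W(\gamma,u)e^{b(\phi(\gamma,u)-\Phi(\omega))}\big].$$

Define $\hat Z_\omega$ in the same way, using $\hat u$. Let $\mathbb E_\gamma$ integrate over a Poisson train of rate $R$. Since $W(\gamma,\hat u)$ is the likelihood of the test cell, Hoeffding's lemma gives $\mathbb E_\gamma\hat Z_\omega\le e^{b^2/8}$.

Fix $\epsilon>0$. We partition $\Omega_N$ into $e^{o(N)}$ classes with two properties. Within a class, the values of $\mu$, $K$ and $\Phi$ differ uniformly by at most $\epsilon$. Also, the corresponding processes $z,z'$ can be coupled so that $\sup_t\mathbb E|z(t)-z'(t)|\le\epsilon$. The count is as follows.

- We have $|\mu|\le C_T\sqrt N$. By condition 2 and (A1), $\mu$ varies by $o(1)$ on intervals of length $N^{-3/4}$. Rounding it on this grid leaves $\exp O(N^{3/4}\log N)$ possibilities.
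- By (A1), it suffices to round the bounded kernel $K$ on a grid independent of $N$. Rounding $K$ and $\Phi$ leaves a bounded number of possibilities.
- We have $\mathbb Ez(t)^2\le C$. By (A1), $\mathbb E|z(t)-z(t')|^2\le C_T\sqrt\ell$ for $|t-t'|\le\ell$. It therefore suffices to approximate the law of $z$ on a fixed finite grid. Laws on a Euclidean space with bounded second moments form a totally bounded set in the Wasserstein-1 distance, so this also leaves a bounded number of possibilities.

Fix a cutoff $n$. For $|\gamma|\le n$, the integrand defining $Z_\omega$ is Lipschitz in $\Phi$, in $u\in L^1$, and in the values of $u$ on $\gamma$. Choose a representative $\omega_0$ of each class. By (A3) and the coupling, every $\omega$ in that class satisfies

$$Z_\omega(\gamma)\le\bar Z(\gamma):=\hat Z_{\omega_0}(\gamma)+C_{T,n,\phi}(\epsilon+N^{-1/2})+e^{RT+1}\mathbf 1\{|\gamma|>n\}.$$

Choose $n$ large and then $\epsilon$ small. For large $N$ we obtain $\mathbb E_\gamma\bar Z\le e^{b^2/2}$. The trains $\omega_j$, $j\in e$, are independent under $\mathbb P_0$. Summing over classes thus bounds (A4) by $e^{o(N)+N_eb^2/2}$.

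By Markov's inequality with both signs of $b$, a deviation of size $|b|$ on $\Omega_N$ has probability at most $2e^{o(N)-N_eb^2/2}$. ∎

### A.3 Comparison with a self-exciting cell

From now on the coefficients are those of the EE rule. For an excitatory cell, or for the test cell, define

$$v(s,t)=\begin{cases}B_{21}x(s)+B_{12}x^+(s,t)&\text{if }B_{12},B_{21}\ge0,\\ B\,x(s)&\text{otherwise.}\end{cases}$$

In both cases, $v(s,t)$ depends only on spikes before $t$ and cannot decrease when spikes are added. For $s\le t$, put

$$\Gamma(t,s)=\langle y(t)v(s,t)\rangle-\langle y(t)\rangle\langle v(s,t)\rangle,$$

and let $\hat\Gamma(t,s)$ be the covariance of the same quantities for the test cell. Lemma A implies

$$\sup_{s\le t\le T}|\Gamma(t,s)-\hat\Gamma(t,s)|\to0\quad\text{in probability.}\tag{A5}$$

Indeed, the functionals involved are at most $C_T(1+|\gamma|)^2$, so condition 1 and Poisson domination allow us to truncate them. Equation (A1) and Poisson domination then reduce the supremum to a finite grid.

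Fix a record in $\Omega_N$ satisfying (a). In the second case of the definition of $v$, assume (c) as well. Since $\langle S\rangle=\langle\dot y\rangle+\langle y\rangle$, integration by parts gives

$$\langle x(s)\rangle=m+O(c_0),\qquad \langle x^+(s,t)\rangle=m+O\big(c_0+e^{-(t-s)/\tau}\big).$$

The inhibitory contribution to $K$ is $O(c_0)$ by condition 3. Choose $c_0\le m/2$ so small that all the $O(c_0)$ terms in $K$ total at most $\Lambda/4$. This choice does not depend on $M,\kappa,L$ or $\varepsilon$. We obtain

$$K(t,s)\ge\tfrac34\Lambda+q_e\Gamma(t,s)-\mathcal E(t,s).\tag{A6}$$

In the first case, $\mathcal E=Ce^{-(t-s)/\tau}$. In the second case,

$$B_{21}x(s)+B_{12}x^+(s,t)=Bx(s)-B_{12}\xi(s)-B_{12}\big[x^+(s,T)-x^+(s,t)\big].$$

By condition 3, we may then take $\mathcal E=Ce^{-(t-s)/\tau}+C|\langle y(t)\xi(s)\rangle|$. Expanding the square and using (c) gives

$$\frac1T\int_0^T\langle y(t)\xi(s)\rangle^2ds\le\langle y(t)^2\rangle\sqrt\delta .$$

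Thus, in both cases,

$$\sup_t\ \varepsilon\int_0^t\mathcal E(t,s)\,ds\le C(\varepsilon+L\delta^{1/4}).\tag{A7}$$

Define a second test cell, with input $u^*$, by replacing $K$ in (A2) with

$$K^*=\max(K,\Lambda/2).$$

Since $K^*>0$ and $f$ is increasing, induction over the points of $\Pi$ shows that this cell's spike train is increasing in each of the following: the set $\Pi$, the excitability $\theta$, the variables $\sigma_k$ for excitatory $k$, and the variables $1-\sigma_k$ for inhibitory $k$.

The Harris–FKG inequality states that square-integrable increasing functions of independent real variables have nonnegative covariance. The same holds for increasing functions of a Poisson process [17], and conditioning combines the two statements. Hence

$$\Gamma^*(t,s):=\operatorname{Cov}\big(y^*(t),v^*(s,t)\big)\ge0.\tag{A8}$$

Drive both test cells with the same $\theta$, $\sigma$ and $\Pi$, and put $d(t)=\mathbb E^\omega|\hat u(t)-u^*(t)|$. Let $t_1\le T$ be the largest time such that $q_e\Gamma(t,s)\ge-\Lambda/4$ for all $s\le t<t_1$.

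For $t<t_1$, (A6) gives $0\le K^*-K\le\mathcal E$. Spikes belonging to only one of the two cells occur at mean rate at most $Cd(t)$. By (A7),

$$d(t)\le C(\varepsilon+L\delta^{1/4})+C\varepsilon\int_0^td(s)\,ds .$$

Since $\varepsilon T=L$, Grönwall's inequality gives

$$d(t)\le e_1:=C(\varepsilon+L\delta^{1/4})e^{CL}\qquad(t<t_1).\tag{A9}$$

For fixed $L$ and $\varepsilon\le\delta$, we can make $e_1$ arbitrarily small by decreasing $\delta$.

On the next interval of length $e_1$, unmatched spikes occur at rate at most $R$. Therefore, for $s\le t\le\min(t_1+e_1,T)$,

$$\mathbb E^\omega|y(t)-y^*(t)|+\mathbb E^\omega|v(s,t)-v^*(s,t)|\le Ce_1 .$$

These variables have fourth moments at most $C$, by Poisson domination. The Cauchy–Schwarz inequality gives $|\hat\Gamma-\Gamma^*|\le C\sqrt{e_1}$.

By (A5) and (A8), outside an event of vanishing probability we have $\Gamma\ge-C\sqrt{e_1}-o(1)$ on this longer interval. For small $e_1$, this contradicts the maximality of $t_1$ unless $t_1=T$. So (A9) holds for all $t<T$.

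### A.4 A self-exciting cell is rarely balanced

Take two copies of the cell $u^*$ that share all their randomness except one variable, which is sampled independently.

- If the law of $\theta$ has no atoms, resample $\theta$.
- Otherwise $p<1$. Generate the excitatory connections by taking the first $n$ cells in a uniformly random ordering, with $n\sim\mathrm{Binomial}(N_e,p)$. Resample $n$.

Use a prime for the copy with the larger value, and put $H(t)=(\theta'+z'(t))-(\theta+z(t))\ge0$. Then, uniformly over the records under consideration and over $L$ and $\varepsilon$,

$$\lim_{\vartheta\downarrow0}\ \limsup_{N\to\infty}\ \sup_t\mathbb P^\omega\big(H(t)<\vartheta\big)=0.\tag{A10}$$

This is immediate when $\theta$ is resampled. When $n$ is resampled, $H(t)$ equals $gw^0_{ee}/(p\sqrt N)$ times a sum of $n'-n$ values $y_k(t)$, sampled without replacement. Given $n$ and $n'$, this sum has mean at least $(n'-n)m/2$ and variance at most $C(n'-n)$. Moreover, $(n'-n)/\sqrt N$ converges in law to the modulus of a nondegenerate Gaussian. Chebyshev's inequality gives (A10).

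By monotonicity, the primed copy fires every spike that the other does. Let $Q(t)$ count its additional spikes before $t$. Then

$$u^{*\prime}(t)-u^*(t)\ge H(t)+\tfrac12g\varepsilon\Lambda\,Q(t).$$

Let $I(t)$ and $I'(t)$ indicate that the respective inputs lie in $[-M-1,M+1]$, and let $f_M>0$ be the minimum of $f'$ on this interval. Whenever $II'=1$,

$$Q\le Q_0:=\frac{4(M+1)}{g\varepsilon\Lambda}.$$

If also $H\ge\vartheta$, then $Q$ jumps with intensity at least $\vartheta f_M$. But $Q$ can make at most $Q_0+1$ jumps from values not exceeding $Q_0$. Hence

$$\mathbb E^\omega\int_0^TII'\,\mathbf 1\{H\ge\vartheta\}\,dt\le\frac{Q_0+1}{\vartheta f_M}.$$

Before ordering, the two copies are conditionally independent and identically distributed, and $II'$ is symmetric in them. Jensen's inequality therefore gives, for a single copy,

$$\Big(\frac1T\int_0^T\mathbb P^\omega\big(|u^*|\le M+1\big)\,dt\Big)^2\le\sup_t\mathbb P^\omega\big(H(t)<\vartheta\big)+\frac{1+4(M+1)/(g\Lambda)}{\vartheta f_ML}.$$

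Choose $\vartheta$ by (A10), and then $L$ large, so that the right side is at most $\kappa^2/4$ for large $N$. Then choose $\delta$ so that the argument of Section A.3 applies and $e_1\le\kappa/4$.

Finally, let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[-M,M]$ and zero outside $[-M-1,M+1]$. Put $\phi=T^{-1}\int_0^T\chi(u)\,dt$. By (A9),

$$\Phi(\omega)\le\kappa/2+e_1\le3\kappa/4 .$$

Property (b) would make the empirical average of $\phi$ at least $\kappa$. By Lemma A, this has vanishing probability. Property (c) was not used when $B_{12},B_{21}\ge0$, so both conclusions follow. ∎

## Appendix B. Proofs of Theorems 2 and 3

Write $\|\cdot\|_k$ for the $L^k$ norm in a stationary state. All moments are finite by Poisson domination. For a group $\alpha$ in population $a$, define

$$\Delta_\alpha=\sqrt N(w_\alpha-w_a),\qquad Y=\max_\alpha|\Delta_\alpha|,\qquad U=\sqrt N\max_a|w_a-v_a| .$$

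In a passive population all rows of weights satisfy the same equation, so $\Delta_\alpha=0$. In general,

$$u_\alpha=u_a+D_\alpha+\zeta_\alpha,\qquad D_\alpha=\theta_\alpha+g_a\Delta_\alpha\cdot r,\qquad \zeta_\alpha=g_a\Delta_\alpha\cdot(y-r).$$

Here $D$ is deterministic and $\mathbb E\zeta=0$.

Fix a compact neighborhood $\mathcal K$ of the path $(v(t),\theta^\circ)$ that consists of regular data. For Theorem 3, use the solution of (6) on a short initial interval. We work under the condition

$$Y,\quad U/\sqrt N,\quad|\theta-\theta^\circ|\ \le\ c_1,\tag{B1}$$

with $c_1$ small enough that $((w_e,w_i),D)\in\mathcal K$. Define $G_a$, $\varphi$ and $\bar G$ from these data. Let $h^*$ be the zero of $(G_e,G_i)$, and put $\rho^*_\alpha=f_a(h_a^*+D_\alpha)$. Constants below are uniform on $\mathcal K$ and remain valid when $c_1$ is decreased.

### B.1 Stationary activity

**Lemma B.** *There is $g_0>0$ such that, for each $g\le g_0$, small $c_1$ and large $N$, condition* (B1) *implies*

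$$\|y-\rho^*\|_2\le CN^{-1/2},\qquad\|\lambda-\rho^*\|_2\le CN^{-1/4},\qquad\|u\|_2\le C,\tag{B2}$$

$$r_\alpha-r_a=\chi_\alpha D_\alpha+O(N^{-3/4}),\qquad c\le\chi_\alpha\le C.\tag{B3}$$

*Proof.* **A Lyapunov function.** The pair $H=(u_e,u_i)$ has jumps of size $O(N^{-1/2})$ at total rate $O(N)$. Its components have drift

$$-u_a+g_a\sqrt N(w_a\cdot\lambda+X_a)=-u_a+g_a\sqrt N\big(G_a(H)+O(|\zeta|)\big).$$

Put $z_1=u_e-h_e^*$, $z_2=u_i-\varphi(u_e)$ and $s_k=\min(|z_k|,1)$. Define

$$\psi(z)=\sqrt{1+z^2}-1,\qquad V=\psi(z_1)+\psi(z_2),\qquad Q=s_1^2+s_2^2 .$$

The functions $\varphi$, $\varphi'$, $\varphi''$ and $h\varphi'(h)$ are bounded. Hence $V$ has bounded second derivatives, and

$$|\nabla V|\le C\sqrt Q,\qquad Q\le CV,\qquad \textstyle\sum_au_a\,\partial_aV\ge V-C .$$

Regularity gives

$$\psi'(z_1)\bar G\le-cs_1^2,\quad\psi'(z_2)G_i\le-cs_2^2,\quad|\bar G|\le Cs_1,\quad|G_e-\bar G|\le Cs_2 .$$

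With constants independent of $g$, it follows that

$$gG_e\,\partial_eV+G_i\,\partial_iV\le-cgs_1^2+Cg(s_1s_2+s_2^2)-cs_2^2 .$$

For $g\le g_0$ this quadratic form is negative definite. Fix such a $g$, on which constants may now depend. The generator $\mathcal A$ satisfies

$$\mathcal AV\le-c\sqrt N\,Q+C\sqrt N|\zeta|^2-V+C,\qquad \mathcal A(V^2)\le2V\mathcal AV+C(Q+N^{-1}).$$

**Fourth moments.** Put $\mathcal I=\mathbb E[VQ]$. Stationarity gives $\mathbb E\mathcal A(V^2)=0$, so

$$c\sqrt N\,\mathcal I+\mathbb EV^2\le C\,\mathbb EV+C\sqrt N\,\mathbb E[V|\zeta|^2]+C/N.\tag{B4}$$

Write $y=k*\lambda+n$, where $k(t)=e^{-t}\mathbf 1\{t>0\}$ and $n$ is the filtered spiking martingale. Burkholder's inequality gives $\|n\|_4\le CN^{-1/2}$. Since intensities are bounded, $|\zeta|\le CY(1+|n|)$.

On $\{Q<1\}$ we have $V\le\sqrt{VQ}$, and on its complement $V\le VQ$. Therefore

$$\mathbb EV\le\sqrt{\mathcal I}+\mathcal I,\qquad\mathbb E[V|\zeta|^2]\le\sqrt{\mathcal I}\,\|\zeta\|_4^2+CY^2\big(\mathcal I+\|V\|_2/N\big).$$

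Insert these bounds in (B4). For small $Y$ and large $N$, Young's inequality yields

$$\sqrt N\,\mathcal I+\mathbb EV^2\le C\big(N^{-1/2}+\sqrt N\|\zeta\|_4^4\big).$$

Since $Q^2\le CVQ$, we get $\|\sqrt Q\|_4\le C(N^{-1/4}+\|\zeta\|_4)$. In the other direction, $|\lambda-\rho^*|\le C(\sqrt Q+|\zeta|)$ implies

$$\|\zeta\|_4\le CY\big(\|\sqrt Q\|_4+\|\zeta\|_4+N^{-1/2}\big).$$

For small $Y$, these inequalities give

$$\|\sqrt Q\|_4+\|\zeta\|_4\le CN^{-1/4},\qquad\mathbb EV^2\le C.\tag{B5}$$

The last two bounds in (B2) follow.

**Filtered rates.** Let $\hat h_a$ be $u_a-h_a^*$ clipped to $[-1,1]$. Taylor's formula and the boundedness of $f_a$ give

$$\lambda_\alpha-\rho_\alpha^*=f_a'(h_a^*+D_\alpha)\,\hat h_a+O(Q+|\zeta|).$$

Filtering this identity and using (B5), we obtain

$$y_\alpha-\rho_\alpha^*=f_a'(h_a^*+D_\alpha)\,(k*\hat h_a)+O_{L^2}\big(N^{-1/2}+\|\zeta\|_2\big).\tag{B6}$$

By (1), $w_a\cdot(y-\rho^*)=u_a/(g_a\sqrt N)$, which is $O_{L^2}(N^{-1/2})$. Applying the two rows $w_a$ to (B6) produces the Jacobian of $(G_e,G_i)$ at $h^*$. Its determinant is $\bar G'\,\partial_iG_i\ne0$. Hence $k*\hat h$, and then $y-\rho^*$, are $O_{L^2}(N^{-1/2}+\|\zeta\|_2)$.

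Since $\|\zeta\|_2\le CY\|y-\rho^*\|_2$, the first bound in (B2) follows for small $Y$. It also follows that $\|\zeta\|_2\le CN^{-1/2}$.

**Rate differences.** Write $\lambda_\alpha-\lambda_a=\Xi_\alpha(D_\alpha+\zeta_\alpha)$, where

$$\Xi_\alpha=\int_0^1f_a'\big(u_a+s(D_\alpha+\zeta_\alpha)\big)\,ds .$$

By (B5), $\Xi_\alpha$ is within $O_{L^2}(N^{-1/4})$ of the positive constant $\int_0^1f_a'(h_a^*+sD_\alpha)\,ds$. Put $\chi_\alpha=\mathbb E\,\Xi_\alpha$. Since $\mathbb E\zeta=0$, the error in (B3) is $\operatorname{Cov}(\Xi_\alpha,\zeta_\alpha)=O(N^{-3/4})$. ∎

### B.2 Evolution of the weights

The trace $x_\beta$ is obtained from $y_\beta$ by a filter with the bounded frequency response $(1+\mathrm i\omega)/(1+\mathrm i\tau\omega)$. Hence $\operatorname{Var}x_\beta\le C/N$. By (B2), every covariance in (5) is $O(N^{-3/4})$, and

$$\dot w_{\alpha\beta}=F_{ab}(r_\alpha,r_\beta,w_{\alpha\beta})+O(N^{-3/4}).\tag{B7}$$

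The implicit function theorem shows that $\rho(t)$ is Lipschitz. Together with (B2), it also gives

$$|r-\rho|\le C\Big(|D-\theta^\circ|+\frac{1+U}{\sqrt N}\Big).\tag{B8}$$

Let $\alpha$ belong to an active population $a$. Subtract (B7) for the reference group and use (B3). Since $F_{ab}$ is quadratic in its first argument,

$$\dot\Delta_\alpha=\sqrt N\chi_\alpha D_\alpha P_\alpha+O(Y+N^{-1/4}),\qquad P_{\alpha\beta}=\partial_1F_{ab}\Big(\frac{r_\alpha+r_a}2,r_\beta,w_{a\beta}\Big).\tag{B9}$$

We do not know that $r$ is differentiable in time, so we replace $D_\alpha$ by

$$Z_\alpha=\theta_\alpha+g_a\Delta_\alpha\cdot\rho(t).$$

Let $Z$ be the maximum of $|Z_\alpha|$ over the active groups, or zero if there are none. We have $|D_\alpha-Z_\alpha|\le CY|r-\rho|$, while $D_\alpha=\theta^\circ_\alpha$ in passive populations. For small $Y$, (B8) therefore gives

$$|r-\rho|\le C\Big(Z+\frac{1+U}{\sqrt N}\Big),\qquad|D_\alpha-Z_\alpha|\le CY\Big(Z+\frac{1+U}{\sqrt N}\Big).\tag{B10}$$

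Combining (B7), (B9) and (B10), we obtain for almost every $t$

$$
\begin{aligned}
\dot Z_\alpha&=\sqrt N\,k_\alpha Z_\alpha+O\big(\sqrt N\,YZ+Y(1+U)+N^{-1/4}\big),\\
\dot Y&\le C\big(\sqrt N\,Z+Y(1+U)+N^{-1/4}\big),\\
\dot U&\le C\big(\sqrt N\,Z+1+U\big).
\end{aligned}\tag{B11}
$$

Here

$$k_\alpha=g_a\chi_\alpha\,P_\alpha\cdot\rho=g_a\chi_\alpha\big(\Lambda_a(t)+O(c_1+N^{-1/2})\big).$$

For small $c_1$ and large $N$, a nonzero $\Lambda_a$ thus fixes the sign of $k_\alpha$ and bounds it away from zero. Initially $Y=U=0$ and $Z=\delta$, where $\delta$ is the largest $|\theta_\alpha|$ in the active populations.

### B.3 Proof of Theorem 2

All $k_\alpha$ are at most $-c$. Decrease $c_1$ so that the term $\sqrt N\,YZ$ can be absorbed. As long as (B1) holds,

$$\dot Z\le-c\sqrt N\,Z+C\big(Y(1+U)+N^{-1/4}\big).\tag{B12}$$

For a sufficiently large constant $C_1$, adding $C_1\dot Z$ cancels the terms $\sqrt N\,Z$ in (B11). First,

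$$\frac d{dt}(U+C_1Z)\le C(1+U),$$

so $U\le C$ by Grönwall's inequality. Next,

$$\frac d{dt}(Y+C_1Z)\le C(Y+N^{-1/4}),$$

so $Y\le C(\delta+N^{-1/4})$.

For small $\delta_0$ and large $N$, these bounds keep the continuous functions $Y$ and $U/\sqrt N$ below $c_1/2$. Hence (B1) holds throughout $[0,T]$. Equation (B12) then gives

$$Z(t)\le\delta e^{-c\sqrt N\,t}+CN^{-1/2}.$$

The bound on the weights follows from $Y+U\le C$, and the bound on the rates follows from (B10). The bounds on inputs and variances follow from (B2). ∎

### B.4 Proof of Theorem 3

Only population $a$ contributes to $Z$, and its $k_\alpha$ are at least $c$ on a fixed initial interval. Take $c_1\le1$ small.

As long as $Y+U\le c_1$ and $Z\ge\delta/2$, equation (B11) gives, for $N\ge N_0(\delta)$,

$$\dot Z\ge c\sqrt N\,Z,\qquad\dot Y+\dot U\le C_2\dot Z,$$

with $c$ and $C_2\ge1$ independent of $\delta$. Hence $Z\ge\delta e^{c\sqrt N\,t}$ and $Y+U\le C_2Z$.

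Put $Z_*=c_1/(2C_2)$ and $\delta_0=Z_*/2$. These inequalities remain valid until $Z$ reaches $Z_*$, which happens by time $\log(Z_*/\delta)/(c\sqrt N)$.

At that time, (B10) gives $|D_\alpha|\ge Z_*/2$ for a maximizing group. By (B3), $|r_\alpha-r_a|\ge cZ_*$ for large $N$. This lower bound does not depend on $\delta$. ∎
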